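# What the Barrier Buys: Optimal Barrier Schedules for the ADMM-based Interior-Point Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The ACVI method of Yang, Jordan and Chavdarova solves monotone variational inequalities with $m$ convex constraints by applying ADMM to a logarithmic barrier. Its known last-iterate rate is $O(1/\sqrt K)$, and existing analyses treat the barrier as an error to be made small. We show that the barrier accelerates the method, and we determine by how much. With the updates unchanged and the penalty parameter fixed, the best worst-case gap over all nonincreasing barrier schedules is $\Theta(\min\{\sqrt m/K,\,1/\sqrt K\})$. Two customary choices are strictly worse: *(i)* reducing the barrier weight by a fixed ratio gives $\Theta(m\log K/K)$ for $K\ge m^3$, whatever the lengths of the inner loops, and *(ii)* schedules that do not know $K$ give $\Theta(m/K)$ asymptotically. For smooth constraints, the upper bounds extend to equality constraints and to operators that are merely continuous and monotone.

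## 1 Introduction

We consider the constrained variational inequality
$$
\text{find } x^\star\in\mathcal C\quad\text{such that}\quad\langle F(x^\star),x-x^\star\rangle\ge0\quad\forall x\in\mathcal C, \tag{cVI}
$$
where $F$ is monotone and $\mathcal C$ is described by $m$ convex inequalities and possibly some linear equations. The ACVI method (Yang et al., 2023) replaces the inequalities by a logarithmic barrier of weight $\mu$. It runs an ADMM-type inner loop, multiplies $\mu$ by a ratio $\delta<1$, and repeats.

Yang et al. prove a last-iterate gap of $O(1/\sqrt K)$ under an angle condition that excludes purely rotational games, and Chavdarova et al. (2024) remove that condition. In both analyses the barrier only contributes an error term. The latter paper obtains the same rate with a projection in its place. This leaves the role of the interior-point half of the method unexplained:

> *Does the **barrier** make ACVI faster than it would be without one, and what is the **best way** to drive its weight to zero?*

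The barrier has three effects. Its curvature damps rotations, at a rate proportional to $\mu$. It biases the gap by $m\mu$. Finally, lowering the weight from $\mu'$ to $\mu$ can increase the squared residual by about $m(\sqrt{\mu'}-\sqrt\mu)^2$. Balancing these effects gives the following rates, where $K$ is the total number of ADMM iterations.

| Barrier schedules | Best worst-case last-iterate gap |
|---|---|
| negligible weight (earlier work) | $\Theta(1/\sqrt K)$ |
| fixed ratio $\delta$, any inner loop lengths | $\Theta\big(\frac mK(1+\log\frac{\sqrt K}m)\big)$ for $m\le\sqrt K$ |
| independent of $K$ | $\Theta(m/K)$ as $K\to\infty$ |
| all nonincreasing schedules | $\Theta(\min\{\sqrt m/K,\ 1/\sqrt K\})$ |

The contributions are the following.

- We derive two explicit schedules under which ACVI has last-iterate gap $O(m/K)$ and $O(\sqrt m/K)$. Purely rotational games are included (Theorem 1).
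- We prove a matching lower bound. A single instance defeats every nonincreasing schedule, even one chosen with knowledge of that instance (Theorem 2). The iteration complexity of ACVI is therefore $\Theta(\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\})$.
- We determine the optimal rates of fixed-ratio and of horizon-free schedules. In the worst case, an outer loop with a fixed ratio is no better than one well-chosen constant weight (Theorem 2).

## 2 Related Work

**ADMM-based interior-point methods.** The closest precedent for our upper bounds is ABIP, introduced for linear programs by Lin et al. (2021) and extended to conic programs by Deng et al. (2022). These papers already use the strong convexity of the barrier to obtain linear convergence of each inner loop. With a fixed ratio, this gives $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. We treat nonlinear monotone operators, remove the logarithm, and find the dependence on $m$. We also show that for ACVI the logarithm cannot be removed while the ratio stays fixed. Pereira & Goulart (2026) relate barrier splitting to Newton's method at a fixed weight and leave the schedule aside. We know of no earlier lower bound over barrier schedules for these methods.

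**Acceleration by anchoring.** Halpern's iteration has residual $O(1/K)$ (Sabach & Shtern, 2017; Lieder, 2021), and Diakonikolas (2020) applies it to variational inequalities. Suh et al. (2023) and Boţ & Nguyen (2024) study the corresponding flows with a vanishing Tikhonov term. Thus $O(1/K)$ rates are known for other algorithms. Our schedule $\mu_k\propto1/k$, and the idea of tracking the velocity of the iterates, come from this literature. Those analyses use a regularizer whose gradient stays bounded along the trajectory. The gradient of a barrier blows up at active constraints, and we obtain a different optimal schedule and a different rate.

**Splitting methods and lower bounds.** At a fixed weight, ACVI is Douglas–Rachford splitting. Its linear convergence under strong monotonicity and a Lipschitz condition is due to Lions & Mercier (1979) and Moursi & Vandenberghe (2019). Its $O(1/\sqrt K)$ residual is also standard (He & Yuan, 2015). Slow planar rotations are the usual hard instances for stationary methods (Golowich et al., 2020; Gu & Yang, 2020). Our instances start from such a rotation and let the barrier weight switch it on. The factor $\sqrt m$ is familiar from upper bounds for Newton path following (Renegar, 1988).

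## 3 Preliminaries

**Notation.** Let $\varphi_1,\dots,\varphi_m\in C^1(\mathbb R^n)$ be convex, and let $\mathcal C_=$ be an affine subspace. Put
$$
\mathcal C_\le=\{\varphi_i\le0\ \forall i\},\qquad \mathcal C_<=\{\varphi_i<0\ \forall i\},\qquad \mathcal C=\mathcal C_\le\cap\mathcal C_= .
$$
We assume that some point $\bar x$ lies in $\mathcal C_<\cap\mathcal C_=$, and that $F$ is continuous and monotone on $\mathcal C_=$. The barrier and the gap function are
$$
B(y)=-\sum_{i=1}^m\log(-\varphi_i(y)),\qquad \mathcal G(y)=\max_{x\in\mathcal C}\langle F(y),y-x\rangle .
$$

**Assumption 1 (curvature of the barrier).** The set $\mathcal C_\le$ has diameter at most $D$, and $B$ is $\alpha$-strongly convex on $\mathcal C_<$.

For linear and convex quadratic constraints, the first condition implies the second with $\alpha=4/D^2$. Indeed, $B$ is then self-concordant, so its Dikin ellipsoids lie in $\mathcal C_\le$ (Nesterov & Nemirovskii, 1994). For any compact $\mathcal C$, both conditions hold after appending one redundant ball constraint. Yang et al. (2023) propose the same device to ensure that the central path exists.

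**Assumption 2 (smoothness of the operator or of the constraints).** One of the following holds.

- **(a)** There are no equality constraints and $F$ is $L$-Lipschitz.
- **(b)** On $\mathcal C_\le$, each $\nabla\varphi_i$ is $H$-Lipschitz and has norm at most $M$. In this case we fix $\gamma>0$ with $\varphi_i(\bar x)\le-\gamma$ for all $i$.

### 3.1 ACVI with an arbitrary schedule

A *schedule* is a sequence of positive weights $\mu_1,\mu_2,\dots$. Fix a penalty $\beta>0$, a point $y_0\in\mathcal C_\le$, and $\lambda_0=0$. Let $A=F+N_{\mathcal C_=}$, where $N$ denotes the normal cone. The ACVI updates are
$$
\begin{aligned}
0&\in A(x_{k+1})+\lambda_k+\beta(x_{k+1}-y_k),\\
y_{k+1}&=\arg\min_y\ \mu_{k+1}B(y)+\tfrac\beta2\|y-x_{k+1}-\lambda_k/\beta\|^2,\\
\lambda_{k+1}&=\lambda_k+\beta(x_{k+1}-y_{k+1}).
\end{aligned}\tag{ACVI}
$$
The first line has a unique solution (Yang et al., 2023, Theorem 1). As in that paper, subproblems are solved exactly and we count iterations.

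**Definition 1 (fixed ratio).** A schedule *has ratio* $\delta\in(0,1)$ if it is nonincreasing and takes its values in $\{\mu_1\delta^t:t\in\mathbb Z\}$.

Algorithm 1 of Yang et al. is (ACVI) with such a schedule. The definition also allows inner loops of unequal lengths.

Dividing $F$, $\mu_k$ and $\lambda_k$ by $\beta$ leaves $x_k$ and $y_k$ unchanged. We therefore take $\beta=1$ unless stated otherwise.

## 4 Optimal barrier schedules for ACVI

### 4.1 Deriving the schedules

The residual $r_k=x_{k+1}-y_k$ is the difference between a point of $\mathcal C_=$ and a point of $\mathcal C_<$. We write $\mathcal G_K$ for the gap of the last iterate. It is $\mathcal G(y_K)$ in case (a), where $y_K$ is strictly feasible, and $\mathcal G(x_{K+1})$ in case (b).

The analysis uses four constants.

| | $\theta$ | $\bar\mu$ | $R$ | $W$ |
|---|---|---|---|---|
| (a) | $\dfrac{\alpha}{2(1+L)^2}$ | $1/\alpha$ | $(1+L)D+LF_0$ | $(1+L)D$ |
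| (b) | $\Big(\dfrac{1+\Lambda H}{\sqrt\alpha}+M\Lambda\Big)^{-2}$ | $D^2/m$ | $2Z$ | $D+M\Lambda$ |

In case (a), $F_0=\|F(y_0)\|$. In case (b), $F_0=\|F(\bar x)\|$ and
$$
b=D^2+F_0D,\qquad Z^2=(D+F_0+Mb/\gamma)^2+2b,\qquad \Lambda=(b+Z^2/2)/\gamma .
$$
The formulas for $\theta$, $R$ and $W$ involve neither $m$ nor $n$.

**Lemma 1 (gap from the residual).** If all weights are at most $\bar\mu$, then $\mathcal G_K\le m\mu_K+W\|r_K\|$.

**Lemma 2 (evolution of the residual).** Let the schedule be nonincreasing, with $\mu_1\le\bar\mu$.

1. For $k\ge2$,
$$
\|r_k\|^2\le(1-\theta\mu_k)\|r_{k-1}\|^2+4m\big(\sqrt{\mu_{k-1}}-\sqrt{\mu_k}\big)^2. \tag{REC}
$$
2. If $\mu_1=\dots=\mu_k$, then $\|r_k\|^2\le R^2/k$.

The contraction in (REC) suggests weights of order $1/k$. With $k_0=\max\{3,\lceil3/(\theta\bar\mu)\rceil\}$, define the *harmonic schedule*
$$
\mu_k=\frac{3}{\theta\max\{k,k_0\}}. \tag{H}
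$$
It gives a residual of order $\sqrt m/K$, but a bias $m\mu_K$ of order $m/K$. By (REC), we can remove the bias cheaply by lowering $\sqrt\mu$ in equal steps. Given $K$, let $h=\lceil K/2\rceil$. The *tapered schedule* follows (H) up to step $h$ and continues with
$$
\mu_k=\mu_h\Big(\frac{K+1-k}{K+1-h}\Big)^2,\qquad h<k\le K. \tag{T}
$$

### 4.2 Convergence analysis

**Theorem 1 (last-iterate rates for monotone operators).** Suppose that Assumptions 1 and 2 hold, and let $V=k_0R^2+3m/\theta$. For every $K\ge1$:

1. Under (H), $\ \|r_K\|\le\sqrt{2V}/K\ $ and $\ \mathcal G_K\le(V+W\sqrt{2V})/K$.
2. Under (T), $\ \|r_K\|\le5\sqrt V/K\ $ and $\ \mathcal G_K\le5W\sqrt V/K+8V/K^3$.

In both cases $V=O(m)$ when the constants in the assumptions and $F_0$ are held fixed.

**Remark 1.** In case (a), $m$ enters only through $m/\alpha$. For the cube, $m/\alpha=D^2/4$. For any constraints, $m/\alpha=O(D^2)$ after appending $m$ copies of a redundant ball. In these situations (H) gives an $O(1/K)$ gap with no dependence on $m$, at strictly feasible iterates.

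**Remark 2.** The original algorithm comes within a logarithm of (T) if its inner loops have length one and its ratio tends to one. In case (a), take $\mu_k=\bar\mu e^{-(k-1)/\tau}$ with $\tau=K/(3\log K)\ge1$. The last term of (REC) is at most $4m\mu_k/\tau^2$, so
$$
\|r_K\|^2\le\frac{4m}{\theta\tau^2}+R^2e^{-\theta(\mu_2+\dots+\mu_K)} .
$$
Hence $\mathcal G_K=O(\sqrt m\log K/K+m/K^3)$.

To state the lower bounds, fix $\beta,D>0$. Let $\mathcal P_m$ be the class of instances, in any dimension and with at most $m$ constraints, that satisfy Assumptions 1 and 2(a) with
$$
\alpha\ge1/D^2,\qquad L\le2\beta,\qquad\|F(y_0)\|\le2\beta D .
$$
The normalized worst-case error of a schedule $\mu$ is $E_K(\mu)=\sup_{\mathcal P_m}\mathcal G(y_K)/(\beta D^2)$. We write $\asymp$ for equality up to absolute constant factors, and $\asymp_\delta$ when these factors depend on $\delta$.

**Theorem 2 (optimal rates).** Let $m\ge3$ and $K\ge1$.

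1. Over all nonincreasing schedules,
$$
\inf_\mu E_K(\mu)\asymp\min\Big\{\frac{\sqrt m}K,\ \frac1{\sqrt K}\Big\}.
$$
The lower bound holds on one instance that does not depend on the schedule.
2. Over all schedules with ratio $\delta$,
$$
\inf_\mu E_K(\mu)\asymp_\delta
\begin{cases}\dfrac mK\Big(1+\log\dfrac{\sqrt K}m\Big),&m\le\sqrt K,\\[2mm] 1/\sqrt K,&m>\sqrt K.\end{cases}
$$
A constant schedule attains this rate.
3. Over all infinite schedules, monotone or not,
$$
\inf_\mu\ \limsup_{K\to\infty}K\,E_K(\mu)\asymp m .
$$

The proofs are in Appendices A and B.

## 5 Hard instances

**Problems.** Identify $\mathbb R^2$ with $\mathbb C$. On $(u,v)\in\mathbb R^q\times\mathbb C$, impose the $q+2$ constraints
$$
-u_i\le0\quad(1\le i\le q),\qquad\|u\|^2-1\le0,\qquad|v|^2-1\le0. \tag{HC}
$$
None of them is redundant. Fix $a\in(0,1/12]$, and let $\Pi$ be the projection onto the disc of radius $4a$ about the origin. For a Lipschitz, piecewise $C^1$ function $g:[0,\infty)\to\mathbb C$, set
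$$
F(u,v)=\Big(u,\ \ g(\|u\|)\,\Pi(v-a)+(v-a)-\Pi(v-a)\Big). \tag{HF}
$$
Near $a$, the second component is $g(\|u\|)(v-a)$. So $\operatorname{Im}g$ is a speed of rotation about $a$, and $\operatorname{Re}g$ is a damping rate. The remaining terms keep $F$ monotone far from $a$.

**Lemma 3 (monotonicity).** Suppose that $|g|\le1/9$ and that $16a^2|g'|^2+|g|^2\le4\operatorname{Re}g$ wherever $g'$ exists. Then (HF) is monotone and $2$-Lipschitz on the whole space.

**Behavior of ACVI.** The iterates satisfy $\|u_k\|\approx\sqrt{q\mu_k}$ for small weights, so the operator can read the current weight. We keep the rotation off while $\mu_k\gtrsim1/K$. A schedule that stops in this range has a bias of order $q/K$.

A schedule that goes lower switches the rotation on, and too little barrier remains to damp it. Lemma 3 allows a slope $|g'|\approx K^{-1/2}$ at a damping of only $1/K$. Over an interval of length $\sqrt{q/K}$, the speed therefore reaches $\sqrt q/K$.

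A fixed-ratio schedule jumps over whole intervals of values of $\|u\|$. Strong damping placed in such an interval is never felt by the iterates, and it permits a much faster rotation afterwards.

## 6 Conclusion

The barrier in ACVI acts as an anchor. A suitable schedule improves the last-iterate rate from $1/\sqrt K$ to $\sqrt m/K$, and no nonincreasing schedule does better. The lower bounds concern ACVI with a fixed penalty and equal weights on the constraints. We do not settle the effect of varying penalties, or of nonmonotone schedules with a known horizon. We also leave open whether $\sqrt m$ is necessary for affine operators.

## A Proofs of the upper bounds

### A.1 Basic inequalities

Put $z_k=y_k+\lambda_k$. With $\beta=1$, the updates give
$$
z_{k+1}=z_k+r_k,\qquad-\lambda_k-r_k\in A(y_k+r_k),\qquad\lambda_k=\mu_k\nabla B(y_k), \tag{1}
$$
the last relation for $k\ge1$.

**The splitting inequality.** Take two triples $(y,\lambda,r)$ that satisfy the inclusion in (1), and let $\Delta$ denote their difference. Monotonicity of $A$ gives $\langle\Delta\lambda+\Delta r,\Delta y+\Delta r\rangle\le0$. With $\Delta z=\Delta y+\Delta\lambda$, this is the usual Douglas–Rachford inequality
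$$
\|\Delta z+\Delta r\|^2+\|\Delta r\|^2+2\langle\Delta y,\Delta\lambda\rangle\le\|\Delta z\|^2. \tag{2}
$$

**The barrier inequality.** Let $y\in\mathcal C_<$ and $\lambda=\mu\nabla B(y)$. Write $s_i=-\varphi_i(y)$ and $\pi_i=\mu/s_i$, so that $\lambda=\sum_i\pi_i\nabla\varphi_i(y)$. By convexity, for every $x$,
$$
\langle\lambda,y-x\rangle\ge-\sum_i\pi_i\varphi_i(x)-m\mu. \tag{3}
$$
Let primes denote a second such pair, with weight $\mu'$. Apply (3) in both directions and add. Since $(\pi_is_i')(\pi_i's_i)=\mu\mu'$, we obtain
$$
\langle y-y',\lambda-\lambda'\rangle\ge\|e\|^2-m(\sqrt{\mu'}-\sqrt\mu)^2,\qquad e_i=\sqrt{\pi_is_i'}-\sqrt{\pi_i's_i}. \tag{4}
$$
For the nonnegative orthant this is a familiar computation with perturbed complementarity.

**Bounded multipliers in case (b).** Suppose that all weights are at most $\bar\mu$. Let $\pi^k$ be the multiplier vector at step $k$, with $\pi^0=0$, and let $\bar z=\bar x-F(\bar x)$. We claim that
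$$
\|z_k-\bar z\|\le Z,\qquad\|\pi^k\|_1\le\Lambda\qquad\text{for all }k. \tag{5}
$$
By (3), $\langle y_k-\bar x,\lambda_k+F(\bar x)\rangle\ge\gamma\|\pi^k\|_1-b$. Applying (2) to step $k$ and the triple $(\bar x,-F(\bar x),0)$ gives
$$
\|z_{k+1}-\bar z\|^2\le\|z_k-\bar z\|^2-2(\gamma\|\pi^k\|_1-b). \tag{6}
$$
Also $\|z_k-\bar z\|\le D+F_0+M\|\pi^k\|_1$, so $\|z_0-\bar z\|\le Z$. If $\|\pi^k\|_1\ge b/\gamma$, the distance to $\bar z$ does not increase. Otherwise (6) gives $\|z_{k+1}-\bar z\|\le Z$ directly. This proves the first bound in (5) by induction. The second follows because the right side of (6) is nonnegative.

### A.2 Proof of Lemma 1: gap from the residual

For $x\in\mathcal C$, (3) gives $\langle\lambda_K,x-y_K\rangle\le m\mu_K$.

In case (a), $F(x_{K+1})=-\lambda_K-r_K$. Hence $\|F(y_K)+\lambda_K\|\le(1+L)\|r_K\|$, and the claim follows.

In case (b), both $x$ and $x_{K+1}$ lie in $\mathcal C_=$, so
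$$
\langle F(x_{K+1}),x_{K+1}-x\rangle=\langle\lambda_K+r_K,\,x-y_K-r_K\rangle\le m\mu_K+(\|\lambda_K\|+D)\|r_K\|.
$$
By (5), $\|\lambda_K\|\le M\Lambda$. ∎

### A.3 Proof of Lemma 2: evolution of the residual

**Part 1.** Unprimed quantities refer to step $k$ and primed ones to step $k-1$, so $\Delta z=r_{k-1}$. Put
$$
d=\sqrt{\mu'}-\sqrt\mu\ge0,\qquad Q=2\langle\Delta y,\Delta\lambda\rangle+4md^2 .
$$
By (2), $\|r_k\|^2\le\|r_{k-1}\|^2-(Q+\|\Delta r\|^2)+4md^2$. It therefore suffices to prove
$$
Q+\|\Delta r\|^2\ge\theta\mu\|r_{k-1}\|^2. \tag{7}
$$

Split
$$
\Delta\lambda=\tfrac\mu2\big(\nabla B(y)-\nabla B(y')\big)+\Big(\tfrac\mu2\nabla B(y)-\big(\mu'-\tfrac\mu2\big)\nabla B(y')\Big).
$$
Apply strong convexity to the first term and (4) to the second. Since
$$
\sqrt{\mu'-\mu/2}-\sqrt{\mu/2}=\frac{\mu'-\mu}{\sqrt{\mu'-\mu/2}+\sqrt{\mu/2}}\le\sqrt2\,d,
$$
we obtain
$$
Q\ge\alpha\mu\|\Delta y\|^2. \tag{8}
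$$

In case (a), (1) gives $\|\Delta\lambda\|\le\|\Delta r\|+L\|\Delta y+\Delta r\|$. Therefore
$$
\|r_{k-1}\|^2=\|\Delta y+\Delta\lambda\|^2\le2(1+L)^2\big(\|\Delta y\|^2+\|\Delta r\|^2\big).
$$
Together with (8) and $\alpha\mu\le1$, this gives (7).

In case (b), (4) gives $Q\ge2\|e\|^2+2d^2\ge(\|e\|+d)^2$. Substituting $s_i=\mu/\pi_i$ and $s_i'=\mu'/\pi_i'$ into $e_i$ shows that
$$
\sqrt\mu\,(\pi_i-\pi_i')=e_i\sqrt{\pi_i\pi_i'}-d\,\pi_i .
$$
By (5) and Cauchy–Schwarz, $\sum_i\sqrt{\pi_i\pi'_i}\le\Lambda$. Hence $\sqrt\mu\,\|\pi-\pi'\|_1\le\Lambda(\|e\|+d)\le\Lambda\sqrt Q$. Moreover,
$$
\|\Delta\lambda\|\le M\|\pi-\pi'\|_1+\Lambda H\|\Delta y\|.
$$
Combining these bounds with (8) yields
$$
\|r_{k-1}\|\le\Big(\frac{1+\Lambda H}{\sqrt\alpha}+M\Lambda\Big)\sqrt{Q/\mu},
$$
which implies (7).

**Part 2.** The residual $r_k$ depends only on $\mu_1,\dots,\mu_k$, so we may keep the weight constant forever. By Part 1, $\|r_j\|$ is then nonincreasing for $j\ge1$ and tends to zero. Apply (2) to steps $j$ and $j+l$, where $\langle\Delta y,\Delta\lambda\rangle\ge0$. Summing over $1\le j\le k$ and letting $l\to\infty$ gives
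$$
k\|r_k\|^2\le\sum_{j=1}^k\|r_j\|^2\le\limsup_{l\to\infty}\|z_1-z_{l+1}\|^2 .
$$
In case (b), the right side is at most $(2Z)^2$ by (5).

In case (a), $z_{l+1}=y_l-F(y_l+r_l)$ for all $l\ge0$. Since $r_0=-F(y_0+r_0)$, monotonicity gives $\|r_0\|\le F_0$. Thus
$$
\|z_1-z_{l+1}\|\le D+L(D+F_0+\|r_l\|)\longrightarrow R. \qquad∎
$$

### A.4 Proof of Theorem 1: last-iterate rates

Consider (H). For $k\le k_0$, Lemma 2 gives $\|r_k\|^2\le R^2/k\le V/k^2$. For $k>k_0$, (REC) gives
$$
\|r_k\|^2\le\Big(1-\frac3k\Big)\|r_{k-1}\|^2+\frac{3m}{\theta k(k-1)^2}.
$$
With $w_k=k(k-1)(k-2)$, it follows that $w_k\|r_k\|^2\le w_{k-1}\|r_{k-1}\|^2+3m/\theta$. Summing,
$$
w_k\|r_k\|^2\le(k_0-1)(k_0-2)R^2+\frac{3m}\theta(k-k_0)\le(k-2)V .
$$
So $\|r_k\|^2\le2V/k^2$ for all $k$. Also $m\mu_K\le V/K$, and Lemma 1 gives the first claim.

Under (T), we have $\|r_h\|^2\le8V/K^2$, $\mu_h\le6/(\theta K)$ and $K+1-h\ge K/2$. Dropping the contraction in (REC),
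$$
\|r_K\|^2\le\|r_h\|^2+\frac{4m(K-h)\mu_h}{(K+1-h)^2}\le\frac{8V}{K^2}+\frac{48m}{\theta K^2}\le\frac{24V}{K^2}.
$$
Finally $m\mu_K\le24m/(\theta K^3)\le8V/K^3$, and Lemma 1 gives the second claim. ∎

### A.5 Proof of the upper bounds in Theorem 2

Replacing $\varphi_i$, $F$, $y_0$, $\mu_k$ by $\varphi_i(\cdot/s)$, $sF(\cdot/s)$, $sy_0$, $s^2\mu_k$ multiplies the iterates by $s$ and the gap by $s^2$. So we may take $\beta=1$ and $D=3$, here and in Appendix B. We use the common bounds $\alpha=1/9$, $L=2$ and $F_0=6$. Then $\theta,\bar\mu,R,W,k_0$ are absolute constants.

By Lemmas 1 and 2, the constant weight $1/(m\sqrt K)$ always gives $E_K=O(1/\sqrt K)$. For $m\le K$, (T) gives $E_K=O(\sqrt m/K)$. The schedule (H) gives $E_K=O(m/K)$ for all $K$ at once.

It remains to treat Part 2 for $m\le\sqrt K$. Take the constant weight
$$
\mu=\frac{6}{\theta K}\Big(1+\log\frac{\sqrt K}m\Big).
$$
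It is at most $\bar\mu$ once $K$ exceeds an absolute constant, and smaller $K$ are covered by the bound $O(1/\sqrt K)$. Apply Part 2 of Lemma 2 up to step $\lceil K/2\rceil$, and (REC) afterwards. This gives
$$
\|r_K\|^2\le\frac{2R^2}Ke^{-\theta\mu K/3}\le\frac{2R^2m^2}{K^2}.
$$
Lemma 1 completes the proof. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 3: monotonicity

The map $F$ is Lipschitz, so it suffices to check its derivative almost everywhere. Fix a direction $(\dot u,\dot v)$ and put $w=(I-\Pi')\dot v$, where $\Pi'$ is the Jacobian of $\Pi$ at $v-a$. This Jacobian is symmetric with spectrum in $[0,1]$, so $\langle w,\dot v\rangle\ge|w|^2$. The directional derivative of $F$ is
$$
\big(\dot u,\ \ g'\,\dot t\,\Pi(v-a)+g\,(\dot v-w)+w\big),
$$
where $\dot t$ is the derivative of $\|u\|$ and $|\dot t|\le\|\dot u\|$. Its inner product with $(\dot u,\dot v)$ is at least
$$
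\|\dot u\|^2-4a|g'|\|\dot u\||\dot v|+(\operatorname{Re}g)|\dot v|^2-|g||w||\dot v|+|w|^2
\ \ge\ \Big(\operatorname{Re}g-4a^2|g'|^2-\tfrac14|g|^2\Big)|\dot v|^2\ \ge\ 0 .
$$
The operator norm of the derivative is at most $1+4a|g'|+|g|\le1+\frac23+\frac19<2$. ∎

### B.2 The iterates on the hard instances

The set (HC) has diameter less than $3$, and its barrier is $2$-strongly convex. With $y_0=0$ and $q\le m-2$, every operator from Lemma 3 thus gives an instance in $\mathcal P_m$. Write $y_k=(u_k,v_k)$ and $t_k=\|u_k\|$. Let $F_v$ denote the second component of $F$. Maximizing over $u=0$ and $|v|\le1$ in the definition of the gap gives
$$
\mathcal G(y_K)\ge t_K^2+(1-|v_K|)\,|F_v(y_K)|. \tag{9}
$$

**The first block.** The barrier separates over the two blocks. In the $u$-block, (1) reads $r_k=-z_k/2$. Since $z_0=0$, the $u$-components of $z_k$ and $r_k$ vanish for all $k$. In particular, $x_{k+1}$ and $y_k$ have the same $u$-component.

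For $k\ge1$, take the inner product of $u_k$ with the $u$-component of the equation $z_k=y_k+\mu_k\nabla B(y_k)$. This shows that $t_k=t(\mu_k)$, where $t(\mu)\in(0,1)$ solves
$$
\frac{t^2}\mu+\frac{2t^2}{1-t^2}=q .
$$
The function $t(\mu)$ is increasing, and
$$
\frac{q\mu}{1+4\mu}\le t(\mu)^2\le q\mu\qquad\text{whenever }q\mu\le\tfrac12. \tag{10}
$$

**The second block.** From now on, $x_k,z_k,\lambda_k,r_k$ denote $v$-components, and $g_k=g(t_k)$. We have $\lambda_0=0$ and $\lambda_k=2\mu_kv_k/(1-|v_k|^2)$ for $k\ge1$. Hence $\lambda_k=p_kz_k$ and $v_k=(1-p_k)z_k$ for some $p_k\in[0,1)$, with $p_0=0$. Since $\operatorname{Re}g_k\ge0$, we have $|1+g_k|\ge\max\{1,|1-g_k|\}$.

**Lemma 4.** For every schedule and every $k\ge0$, we have $|z_k-a|\le2a$, $F_v(y_k)=g_k(v_k-a)$, and
$$
(1+g_k)(z_{k+1}-a)=(z_k-a)-(1-g_k)\lambda_k. \tag{11}
$$
Also $|v_k|\le3a\le\frac14$, and $|\lambda_k|\le9a\mu_k$ for $k\ge1$. If $\sum_{k=0}^{j-1}|g_k|\le\frac18$, then $|z_j-a|\ge a/2$.

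*Proof.* Suppose that $|z_k-a|\le2a$, as holds for $k=0$. The point
$$
x=a+\frac{(1-2p_k)z_k-a}{1+g_k}
$$
satisfies $|x-a|\le4a$, so $\Pi(x-a)=x-a$. It therefore solves the first line of (ACVI) and equals $x_{k+1}$. Now $z_{k+1}=x_{k+1}+\lambda_k$ gives (11). The right side of (11) equals
$$
(1-p_k)(z_k-a)-p_ka+g_kp_kz_k ,
$$
whose modulus is at most $2a$. This closes the induction.

It follows that $|v_k|\le|z_k|\le3a$ and $|v_k-a|\le4a$, which give the statements on $F_v(y_k)$ and $\lambda_k$. Finally $z_{k+1}=v_k-g_k(x_{k+1}-a)$, so $|z_{k+1}|\le|z_k|+4a|g_k|$. Under the last hypothesis, $|z_j|\le a/2$. ∎

We also use the following elementary bound:
$$
\operatorname{Re}g_k=\sigma\ \text{ and }\ |g_k|^2\le\sigma\quad\Longrightarrow\quad|1+g_k|^{-1}\ge1-2\sigma. \tag{12}
$$

### B.3 Proof of Theorem 2, Part 1: nonincreasing schedules

Take
$$
q=\min\{m-2,K\},\qquad a=\tfrac1{12},\qquad\sigma=\frac1{100K},\qquad t_*=t(\sigma),
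$$
$$
g(t)=\sigma+\mathrm i\sqrt\sigma\,\max\{t_*-t,0\}.
$$
By (10), $q\sigma/2\le t_*^2\le q\sigma\le1/100$. Hence $|g|\le1/50$, $|g|^2\le\sigma$ and $|g'|^2\le\sigma$, so Lemma 3 applies. The instance does not depend on the schedule.

If $t_K\ge t_*/2$, then (9) gives $\mathcal G(y_K)\ge q\sigma/8$.

Otherwise $\mu_K<\sigma$ and $|g_K|\ge\sqrt\sigma\,t_*/2\ge\sigma\sqrt q/3$. Let $j\ge1$ be the first index with $\mu_j<\sigma$. For $1\le k<j$ we have $g_k=\sigma$. So $\sum_{k<j}|g_k|\le3/100$, and Lemma 4 gives $|z_j-a|\ge a/2$.

For $k\ge j$, monotonicity of the schedule gives $|\lambda_k|\le9a\sigma$. By (11) and (12),
$$
|z_{k+1}-a|\ge(1-2\sigma)|z_k-a|-|\lambda_k|\ge|z_k-a|-13a\sigma .
$$
Therefore $|v_K-a|\ge a/2-13a\sigma K-9a\sigma\ge a/4$. By (9),
$$
\mathcal G(y_K)\ge\frac34\cdot\frac{\sigma\sqrt q}3\cdot\frac a4=\frac{\sigma\sqrt q}{192}.
$$
In both cases $\mathcal G(y_K)\ge\sqrt q/(19200K)$. Since $q\ge\min\{m,K\}/3$, the claim follows. ∎

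### B.4 Proof of Theorem 2, Part 2: fixed ratio

Let
$$
q=\min\{m-2,\lfloor\sqrt K\rfloor\},\qquad N=\sqrt K/q\ge1,\qquad\ell=1+\log N\le N .
$$
Since $\min\{m,\sqrt K\}/3\le q\le m$, it suffices to prove $\mathcal G(y_K)\ge c_\delta\,q\ell/K$ for some $c_\delta>0$. By Part 1, we may assume that $K$ exceeds any given constant depending on $\delta$.

**The instance.** Put
$$
\eta=\frac{\delta^2(1-\delta)}{100},\qquad\sigma=\frac\eta K,\qquad\omega=\frac\eta{\sqrt K},\qquad\kappa=\sqrt{\frac2{1+\delta}}-1,\qquad a=\frac\kappa{12\sqrt N}.
$$
Choose $\mu_*\in\{\mu_1\delta^t:t\in\mathbb Z\}$ with $\eta\ell/K\le\mu_*<\eta\ell/(\delta K)$. No weight lies strictly between $\mu_*$ and $\mu_*/\delta$. Also $q\mu_*/\delta\le(1-\delta)/100$.

Let $t_-=t(\mu_*)$, $t_+=t(\mu_*/\delta)$ and $\rho=t_+-t_-$. By (10),
$$
\rho\ge\big((\delta+4\mu_*)^{-1/2}-1\big)\sqrt{q\mu_*}\ge\kappa\sqrt{q\mu_*},\qquad\text{so}\qquad\rho^2\ge\frac{\kappa^2\omega}N=144a^2\omega .
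$$
Let $\psi(t)$ be $2\pi(t_+-t)/\rho$ clipped to $[0,2\pi]$. Let $g$ trace one arch of a cycloid:
$$
g=\sigma+\frac\omega{2\pi}\big(1-\cos\psi+\mathrm i(\psi-\sin\psi)\big).
$$
Then $g=\sigma$ for $t\ge t_+$, and $g=g_*:=\sigma+\mathrm i\omega$ for $t\le t_-$. Moreover $|g|\le3\omega$, so $|g|^2\le\sigma$, and
$$
16a^2|g'|^2=\frac{32a^2\omega^2}{\rho^2}(1-\cos\psi)\le\frac{2\omega}\pi(1-\cos\psi)=4(\operatorname{Re}g-\sigma).
$$
So Lemma 3 applies.

**The estimate.** If $\mu_K>\mu_*$, then (9) and (10) give $\mathcal G(y_K)\ge q\mu_*/2\ge\eta q\ell/(2K)$.

Otherwise, let $j\ge1$ be the first index with $\mu_j\le\mu_*$. Then $g_k=\sigma$ for $1\le k<j$, and $g_k=g_*$ for $k\ge j$. Since $\sum_{k<j}|g_k|\le4\eta$, Lemma 4 gives $|z_j-a|\ge a/2$. For $k\ge j$, (11) becomes
$$
(1+g_*)r_k=-g_*(z_k-a)-(1-g_*)\lambda_k. \tag{13}
$$
In particular $|r_j|\ge a\omega/3-9a\mu_*$. Subtracting consecutive instances of (13) gives, for $k>j$,
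$$
(1+g_*)r_k=r_{k-1}-(1-g_*)\Delta\lambda,\qquad\Delta\lambda=\lambda_k-\lambda_{k-1}.
$$
The map $v\mapsto2v/(1-|v|^2)$ is $3$-Lipschitz on $|v|\le\frac14$, and $v_k-v_{k-1}=r_{k-1}-\Delta\lambda$. Thus
$$
|\Delta\lambda|\le3\mu_*\big(|r_{k-1}|+|\Delta\lambda|\big)+9a(\mu_{k-1}-\mu_k).
$$
Using $3\mu_*\le\frac12$, $\sigma\le\mu_*$ and (12), we obtain
$$
|r_k|\ge(1-8\mu_*)|r_{k-1}|-18a(\mu_{k-1}-\mu_k).
$$
The weight differences sum to at most $\mu_*$. Also
$$
(1-8\mu_*)^K\ge e^{-16\mu_*K}\ge e^{-\ell/4}\ge\tfrac34N^{-1/4}.
$$
Hence $|r_K|\ge a\omega N^{-1/4}/4-27a\mu_*$. By (13), $F_v(y_K)=-(1+g_*)r_K-\lambda_K$, so
$$
|F_v(y_K)|\ge a\omega\Big(\frac{N^{-1/4}}4-\frac{36\ell}{\delta\sqrt K}\Big)\ge\frac{a\omega N^{-1/4}}8 .
$$
The last step holds for $K$ large in terms of $\delta$, because $N\le\sqrt K$. Finally, since $\ell\le4N^{1/4}$,
$$
a\omega N^{-1/4}=\frac{\kappa\eta}{12}\cdot\frac{qN^{1/4}}K\ge\frac{\kappa\eta}{48}\cdot\frac{q\ell}K .
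$$
The claim follows from (9). ∎

### B.5 Proof of Theorem 2, Part 3: horizon-free schedules

Let $q=m-2$. Suppose first that $\mu_K\ge1/(7K)$ for infinitely many $K$. Take $g=0$ in (HF). By (9) and (10), $K\,\mathcal G(y_K)\ge q/14$ for all large such $K$.

Otherwise $\mu_k<1/(7k)$ for all large $k$. Then $\prod_{k=1}^K(1+3\mu_k)\le CK^{3/7}$, where $C$ depends only on the schedule. For each $K$, take the constraints (HC) with
$$
F(u,v)=(u,gv),\qquad g=\mathrm i/\sqrt K,\qquad y_0=(0,\tfrac14).
$$
This instance lies in $\mathcal P_m$. The computation that gave (11) now gives
$$
(1+g)z_{k+1}=(1-p_k+gp_k)z_k,\qquad\text{where}\quad1-p_k\le|1-p_k+gp_k|\le|1+g| .
$$
Thus $|z_k|\le\frac14$ for all $k$, and so $1-p_k\ge(1+3\mu_k)^{-1}$ for $k\ge1$. Since $|1+g|^K\le e^{1/2}$, (9) yields
$$
\mathcal G(y_K)\ge\frac{3|v_K|}{4\sqrt K}\ge\frac{3}{16\sqrt{eK}}\prod_{k=1}^K(1+3\mu_k)^{-1}. \tag{14}
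$$
The right side is $\Omega(K^{-13/14})$, so $K\,E_K(\mu)\to\infty$. In both cases $\limsup_KK\,E_K(\mu)=\Omega(m)$. ∎

Inequality (14) holds for every schedule. It gives $E_K=\Omega(1/\sqrt K)$ whenever $\mu_1+\dots+\mu_K\le1$, which is the lower bound in the first row of the table in §1.
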